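# A lower bound for a class of Newton-type methods for nuclear norm regularized approximation of transition matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a lower bound for the nuclear norm regularized approximation of an $n\times n$ transition matrix, the problem that motivated the partial proximal point algorithm of Jiang, Sun and Toh. The bound applies to methods that alternate entrywise operations with exact linear algebra on $n^d\times n^d$ matrices, for a fixed $d$, and use neither random matrices nor the numbering of the states. With their usual starting points, the smoothing Newton scheme of those authors and standard interior-point methods belong to this class. For a regularization parameter $\rho\le 1/4$ and $n\ge C_dk^{24d+5}$, we construct a nondegenerate, strictly complementary instance on which the error after $k$ rounds is at least $c_d\min\{\rho,k^{-4}\}\sqrt n/k$. An accelerated gradient method has error at most $4\rho\sqrt n/k$. For such $n$ and $\rho\le\min\{1/4,k^{-4}\}$, that method is therefore optimal in the class up to a factor depending only on $d$. Without the row sum constraints, the same conclusion holds for every $\rho>0$.

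## 1 Introduction

We equip $\mathbb R^{n\times n}$ with the trace inner product and write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and operator norms. The vector of ones is $e$, and $J=ee^T$. Entrywise nonnegativity is written $X\ge0$, and positive semidefiniteness $X\succeq0$. The set of transition matrices is $\Delta=\{X: Xe=e,\ X\ge0\}$.

Given $P\in\mathbb R^{n\times n}$ and $\rho>0$, we consider the problem
$$\min\Big\{\tfrac12\|X-P\|^2+\rho\|X\|_*\ :\ X\in\mathcal C\Big\},\tag{1}$$
where $\mathcal C=\Delta$ or $\mathcal C=\mathbb R^{n\times n}_+$. Its unique solution is denoted by $\overline X$.

The case $\mathcal C=\Delta$ is the motivating example of Jiang, Sun and Toh [13]. They solve it by a partial proximal point algorithm (PPA), applying the inexact smoothing Newton method of Gao and Sun [11] to the subproblems. They prove that the Newton iteration converges quadratically under constraint nondegeneracy [13, Theorem 4.3]. On each of their web graph problems, the average total number of Newton steps is below 18. This suggests looking for a global bound, say polylogarithmic in $n$ and in the accuracy. One might hope to obtain it by changing the smoothing function or the parameter rules, or by solving the Newton systems exactly.

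The lower bounds known to us do not decide this question. Oracle bounds were proved by Nesterov [15] for gradients, by Woodworth and Srebro [18] for proximal mappings, and by Arjevani, Shamir and Shiff [2] for higher derivatives. They depend on hiding an adversarial objective, whereas the objective in (1) is explicit. Todd and Ye [17] and Allamigeon, Gaubert and Vandame [1] proved iteration bounds for explicit linear programs. Their bounds grow faster with the dimension than ours, but concern particular families of interior-point methods and specially chosen constraints.

The closest work in technique comes from graph isomorphism. Building on Cai, Fürer and Immerman [6], Fürer [10] showed that Weisfeiler–Leman refinement can need linearly many iterations. Lichter, Ponomarenko and Schweitzer [14] extended this to walk refinement, one step of which generates a whole matrix algebra. Our notion of a round is a higher order version of theirs. More recently, Dawar et al. [8] proved depth lower bounds for symmetric algebraic circuits, and Qian and Morris [16] related such refinements to semidefinite programming. The bounds in [8, 10, 14] concern exact distinction or exact computation. They do not bound the distance to the solution of a convex program.

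We show that the hoped-for global bound fails for a class of methods in which a Newton step, with an exact linear solve, costs at most three rounds. For $\mathcal C=\Delta$, $\rho\le1/4$ and $n$ at least a fixed polynomial in $k$, the error after $k$ rounds can be
$$\Omega\big(\min\{\rho,k^{-4}\}\sqrt n/k\big),$$
even under nondegeneracy and strict complementarity. In particular, the algorithm of [13] can need $\Omega(n^{1/53})$ steps to reach error $\rho$. For $\mathcal C=\mathbb R_+^{n\times n}$ and the same $n$, the bound is $\Omega(\rho\sqrt n/k)$ for every $\rho$. This is the rate of an accelerated gradient method.

In our example, $\overline X$ encodes a matching between two copies of a layered structure, while $P$ shows the matching only in the two end layers. The multipliers form a chain modeled on the quadratic example in [15]. A linear chain would be solved by one Newton step, so the main task is to build nonlinear links that lose almost none of the signal. We obtain them from finite affine planes joined along a graph of large girth.

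Section 2 collects the facts we need. Section 3 defines the class of methods and gives the upper bound. The example is constructed in section 4, the lower bound is proved in section 5, and section 6 concludes.

## 2 Preliminaries

A matrix $\overline X\in\Delta$ solves (1) with $\mathcal C=\Delta$ if and only if
$$P=\overline X+\rho Z-S-ye^T,\qquad Z\in\partial\|\overline X\|_*,\quad S\ge0,\quad\langle S,\overline X\rangle=0\tag{2}$$
for some $Z$, $S$ and $y$. For $\mathcal C=\mathbb R_+^{n\times n}$, the vector $y$ is omitted here and in (3) below.

*Strict complementarity* holds if, in addition, $\overline X+S$ has positive entries and exactly $\operatorname{rank}\overline X$ singular values of $Z$ equal one. By [13, Lemma 4.1], *constraint nondegeneracy* at $\overline X$ is equivalent to the following implication, for $S'$ supported on the zero entries of $\overline X$:
$$H=S'+y'e^T,\quad \overline X^TH=0,\quad H\overline X^T=0\quad\Longrightarrow\quad S'=0,\ y'=0.\tag{3}$$

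Next we recall a classical family of projectors. Let $q$ be an odd prime, and let $\mathcal L$ be a set of $q+1$ pairwise linearly independent linear forms on $\mathbb F_q^2$. For $p\in\mathcal L$, let $E_p$ be the matrix indexed by $\mathbb F_q^2$ whose $(x,x')$ entry is $1$ if $p(x)=p(x')$ and $0$ otherwise. Put
$$\Pi_0=J/q^2,\qquad \Pi_p=E_p/q-J/q^2 .$$
We have $E_p^2=qE_p$ and $E_pE_{p'}=J$ for $p\ne p'$. Also $\sum_pE_p=qI+J$, because exactly one form agrees on any two distinct points. Hence $\Pi_0$ and the $\Pi_p$ are mutually orthogonal projectors with sum $I$, and each $\Pi_p$ has rank $q-1$.

If $\Pi^+$ and $\Pi^-$ are the sums of the $\Pi_p$ over two complementary halves of $\mathcal L$, then
$$\Pi^+-\Pi^-\ \text{ has zero diagonal and off-diagonal entries }\pm1/q.\tag{4}$$

Finally, we use the theorem of Erdős and Sachs [9]: for every $g\ge3$, there is a $(q+1)$-regular graph of girth at least $g$ with at most $4\sum_{i=1}^{g-2}q^i$ vertices.

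## 3 A class of methods containing the smoothing Newton method

Let $\Omega$ be the set of $n$ states, and fix an integer $d\ge1$. A *tensor* is a real function on $\Omega^{2d}$. We also view it as an $n^d\times n^d$ matrix, with the first $d$ indices labeling the rows. An $n\times n$ matrix $X$ is identified with the tensor $(i_1,\dots,i_{2d})\mapsto X_{i_1i_2}$. A *substitution* replaces a tensor $T$ by
$$(i_1,\dots,i_{2d})\mapsto T(i_{\pi(1)},\dots,i_{\pi(2d)}),$$
where $\pi$ is any map of $\{1,\dots,2d\}$ into itself.

**Definition 3.1.** *For a set $\mathcal M$ of tensors, let $\operatorname{Ent}(\mathcal M)$ be the smallest linear space that contains $\mathcal M$, $I$ and $J$ and is closed under Hadamard products and substitutions. Let $\operatorname{Alg}(\mathcal M)$ be the span of all finite products of members of $\mathcal M$, multiplied as $n^d\times n^d$ matrices. Put*
$$\mathcal E_0(P)=\operatorname{Ent}(\{P\}),\qquad \mathcal E_{k+1}(P)=\operatorname{Ent}\big(\operatorname{Alg}(\mathcal E_k(P))\big).$$
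*The members of $\mathcal E_k(P)$ are said to be computable in $k$ rounds of order $d$.*

Scalars are free in this definition and may depend on $P$ in any way. Thus line searches and parameter rules cost nothing. By polynomial interpolation, so does applying any one function entrywise to finitely many available tensors.

One round supplies every polynomial in the available matrices and their transposes, and hence all inverses and spectral projectors. This applies to $n\times n$ matrices as well, since $X$ and $X\otimes I\otimes\dots\otimes I$ are obtained from each other by free operations. Random matrices and operations that single out states by their labels are not supplied.

**Proposition 3.1.** *Apply the algorithm of [13] to (1) with $\mathcal C=\Delta$ and arbitrary parameters. Start from zero, and start each subproblem from zero or from an earlier dual iterate. Then each warm-start step of the alternating direction method (ADMM), each Newton step and each outer update takes at most three rounds of order $2$. The Newton system may be solved exactly, or by any number of BiCGStab steps started from zero, with or without the preconditioner of [13, Section 4.1].*

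*Proof.* The dual variable consists of two matrices $\zeta_1,\zeta_2$ and a vector $\zeta_3$, which we store as $\zeta_3e^T$. The matrix to be thresholded is $W=X+\sigma(\zeta_1+\zeta_2+\zeta_3e^T)$, and it is free.

Let $\sigma_i$ be the distinct singular values of $W$, and let $L_i$ and $R_i$ be the corresponding spectral projectors of $WW^T$ and $W^TW$. Put $W_i=WR_i/\sigma_i$ if $\sigma_i>0$, and $W_i=0$ otherwise. The first round supplies these matrices and their products with $J$.

The thresholded matrix, its smoothed version and the derivative with respect to the smoothing parameter are linear combinations of the $W_i$. By [13, (33)], the derivative with respect to $W$ has the form
$$H\mapsto\sum_{i,j}\big(\alpha_{ij}L_iHR_j+\beta_{ij}W_iH^TW_j\big)$$
with scalar coefficients. Its $n^2\times n^2$ matrix is therefore free. So are the right-hand side of the Newton system and the approximate diagonal $\mathbf d=\sum_{i,j}\alpha_{ij}\operatorname{diag}(L_i)\operatorname{diag}(R_j)^T$. The second round supplies $\mathbf dJ$, and hence the preconditioner.

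Extend the Newton matrix and the preconditioner by the identity on the orthogonal complement of $\{\zeta_3e^T\}$ in the third component. Both are then $3\times3$ block matrices over the algebra generated in the third round. Their inverses are too, by the Cayley–Hamilton theorem. This round therefore supplies the exact Newton direction and the whole preconditioned Krylov space.

An outer update is one thresholding and takes one round. An ADMM step inverts a map $X\mapsto\alpha X+\beta XJ$, and then performs a thresholding, row sums and entrywise operations. It takes two rounds. $\square$

**Remark 3.1.** The same reasoning applies to logarithmic barrier methods and to the usual primal-dual interior-point methods for the semidefinite formulation of (1). Their Newton equations are assembled from Hadamard quotients and from Kronecker products of blocks of $2n\times2n$ matrix functions. If the blocks of the starting point lie in $\mathcal E_0(P)$, each iteration takes a bounded number of rounds of order $2$.

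The following upper bound is an application of the fast dual method of Beck and Teboulle [4].

**Proposition 3.2.** *For either choice of $\mathcal C$, every $P$ and $\rho$, and all $d,k\ge1$, some $X\in\mathcal C\cap\mathcal E_k(P)$ satisfies $\|X-\overline X\|\le4\rho\sqrt n/k$.*

*Proof.* Let $X(Y)$ be the projection of $P-Y$ onto $\mathcal C$. The convex function
$$h(Y)=\max_{X\in\mathcal C}\big\{-\langle Y,X\rangle-\tfrac12\|X-P\|^2\big\}$$
has the 1-Lipschitz gradient $-X(Y)$. By (2), the matrix $\overline Y=\rho Z$ satisfies $X(\overline Y)=\overline X$ and minimizes $h$ over the ball $\|Y\|_2\le\rho$. Consequently,
$$\tfrac12\|X(Y)-\overline X\|^2\le h(Y)-h(\overline Y)$$
on this ball. After $m\ge1$ accelerated projected gradient steps from $Y_0=0$, the right-hand side is at most $2\|\overline Y\|^2/(m+1)^2$ [3, Theorem 4.4]. Since $\|\overline Y\|\le\rho\sqrt n$, we get $\|X(Y_m)-\overline X\|\le2\rho\sqrt n/(m+1)$. This also holds for $m=0$, because projections are nonexpansive.

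Projection onto the ball takes one round. Projection of a matrix $M$ onto $\Delta$ subtracts a threshold from each row and takes positive parts. The threshold depends only on how often each value occurs in the row. These counts are obtained by multiplying the indicator matrices of the values by $J$, so this projection also takes one round. Projection onto $\mathbb R_+^{n\times n}$ is free. Hence $X(Y_m)\in\mathcal E_{2m+1}(P)$, and we take $m=\lfloor(k-1)/2\rfloor$. $\square$

## 4 A family of hard transition matrices

We first choose the solution and its multipliers, and then read off $P$ from (2). Fix $d,k\ge1$ and $0<\rho\le1/4$, and put
$$N=250d^2k,\qquad\theta=\frac1{50N},\qquad r=1+\theta.$$
Choose a prime $q$ with $4\theta^{-2}\le q\le8\theta^{-2}$, and let
$$\tau=\min\Big\{\frac\rho2,\ \frac1{100q^2}\Big\},\qquad n\ge2(N+1)q^{12d+2}.\tag{5}$$

### 4.1 The states

Take a $(q+1)$-regular graph of girth greater than $12d$ with at most $q^{12d}$ vertices. Let $G$ be its bipartite double cover, with sides $V_0$ and $V_1$. By König's theorem, the edges of $G$ can be labeled by $\mathcal L$ so that every form occurs once at each vertex. Split $\mathcal L$ into two halves $\mathcal L_0$ and $\mathcal L_1$.

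Form a graph with layers $0,\dots,N$, where layer $j$ is a copy of $V_{j\bmod2}$. Join layers $j$ and $j+1$ by the edges of $G$ whose labels lie in $\mathcal L_{j\bmod2}$. The edges at any vertex have distinct labels, so every cycle projects to a closed nonbacktracking walk in $G$. The girth is therefore still greater than $12d$.

Let $\Gamma$, with vertex set $V$, be a disjoint union of copies of this layered graph such that
$$n/2\le2q^2|V|\le n.\tag{6}$$
This is possible by (5). Write $p_a$ for the label of an edge $a$, and let $K_0$ be the union of layers $0$ and $N$. For $u$ in layer $j$, let $\Pi_u^+$ be the sum of the $\Pi_p$ over $\mathcal L_{j\bmod2}$, and let $\Pi_u^-$ be the sum over the other half.

For each $u\in V$, the state set $\Omega$ contains two copies $A_u$ and $B_u$ of $\mathbb F_q^2$, called *fibers*. Each remaining state is a fiber by itself. We write $X(F,F')$ for the block of a matrix $X$ indexed by fibers $F$ and $F'$.

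The space $\mathbb R^\Omega$ is the orthogonal sum of the following subspaces:

- the space $\mathcal H_0$ of vectors that are constant on each fiber;
- for each edge $a=uv$, with $u$ in the lower layer, the space $\mathcal H_a\cong\mathbb R^4\otimes\operatorname{range}\Pi_{p_a}$ carried by $A_u,A_v,B_u,B_v$, in this order;
- a remainder $\mathcal H_1$, which comes from the forms that label no edge at a given vertex of $K_0$.

### 4.2 The solution and the multipliers

Let $s_0=3/4$. For $1\le j\le N-1$, define $s_j$ by
$$s_j(r^2+\theta^2)+2\theta(1+r)=s_{j-1}(1+\theta^2)-2\theta(1+r).\tag{7}$$
If $0<s_{j-1}\le1$, then $0<s_{j-1}-s_j\le5\theta(1+r)\le11\theta$. Since $11\theta N<1/4$, all the $s_j$ lie in $[1/2,3/4]$.

For symmetric $2\times2$ matrices $M_+$ and $M_-$, write
$$[M_+,M_-]=\frac12\begin{pmatrix}M_++M_-&M_+-M_-\\M_+-M_-&M_++M_-\end{pmatrix}.$$
This matrix acts as $M_\pm$ on vectors of the form $(x;\pm x)$. Put
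$$f_\pm=(1\pm\theta,\,-r\pm\theta)^T,\qquad g_\pm=(r\mp\theta,\,1\pm\theta)^T.$$
Then $f_+\perp g_+$ and $f_-\perp g_-$, and all four vectors have squared length below $2.1$.

Define symmetric matrices $X^\circ$ and $\Lambda^\circ$ as follows. Both vanish on $\mathcal H_0$. On $\mathcal H_1$, let $X^\circ=I$ and $\Lambda^\circ=0$. If $a$ joins layers $j$ and $j+1$, then on $\mathcal H_a$ let
$$X^\circ=[f_+f_+^T,\ f_-f_-^T]\otimes\Pi_{p_a},\qquad \Lambda^\circ=[(1-s_j)g_+g_+^T,\ (1+s_j)g_-g_-^T]\otimes\Pi_{p_a}.$$
The two matrices are positive semidefinite, their product is zero, and their sum is positive definite on $\mathcal H_0^\perp$. The operator norms of $X^\circ$, $\Lambda^\circ$ and $X^\circ-\Lambda^\circ$ are less than $4$.

On $\mathcal H_a$, consider the $2\times2$ coefficient block with rows $A_u,A_v$ and columns $B_u,B_v$. For $X^\circ$ it equals
$$\begin{pmatrix}2\theta&-\theta^2\\-\theta^2&-2r\theta\end{pmatrix},\tag{8}$$
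and for $X^\circ-\Lambda^\circ$ it equals
$$\begin{pmatrix}s_j(r^2+\theta^2)+2\theta(1+r)&s_j(r-\theta^2)-2\theta^2\\ s_j(r-\theta^2)-2\theta^2&s_j(1+\theta^2)-2\theta(1+r)\end{pmatrix}=:\begin{pmatrix}w_j&z_j\\z_j&w_{j+1}\end{pmatrix}.\tag{9}$$
By (7), the two definitions of each $w_j$ with $1\le j\le N-1$ agree. All $w_j$ and $z_j$ lie in $[1/4,1]$.

The following blocks and their transposes are called *special*: $(A_u,B_u)$ for $u\notin K_0$, and $(A_u,B_v)$ for adjacent $u,v$ in either order. Let $M$ be the symmetric matrix that is constant on each block, with the following values between distinct fibers.

| Block | Value of $M$ |
|---|---|
| $(A_u,B_u)$, $u\notin K_0$ | $\tau\theta^2(q^2-1)/q^2$ |
| $(A_u,B_v)$, $u$ and $v$ adjacent | $\tau\theta^2(q-1)/q^2$ |
| $(A_u,B_u)$, $u\in K_0$ | $4\tau+1/(3n)$ |
| $(A_u,A_v)$ or $(B_u,B_v)$, $u$ and $v$ adjacent | $4\tau/q+1/(3n)$ |
| any other pair of distinct fibers | $1/(3n)$ |

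The diagonal blocks are determined by $Me=e$. In each row, the entries outside the diagonal block sum to at most
$$\tfrac13+4\tau q^2+8\tau q(q+1)\le\tfrac13+13\tau q^2<\tfrac12 .\tag{10}$$
Hence the entries of each diagonal block exceed $1/(2q^2)$, which is at least $4\tau+1/(3n)$.

Let $S$ be symmetric and zero outside the special blocks. For $u\notin K_0$ in layer $j$, put $S(A_u,B_u)=\tau w_jI$. For an edge $a=uv$ between layers $j$ and $j+1$, put
$$S(A_u,B_v)=S(A_v,B_u)=\tau z_jE_{p_a}/q .$$
Finally, define
$$\overline X=\tau X^\circ+M,\qquad Z=I-\frac\tau\rho\Lambda^\circ,\qquad y=\frac{\rho e-Se}{n},$$
$$P'=\overline X+\rho Z-S,\qquad P=P'-ye^T.\tag{11}$$

**Proposition 4.1.** *The matrices $P$ and $P'$ have positive entries and are constant on each special block, and $P\in\Delta$. The matrix $\overline X$ solves (1) with data $P$ and $\mathcal C=\Delta$, and also with data $P'$ and $\mathcal C=\mathbb R_+^{n\times n}$. Strict complementarity holds in both cases.*

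*Proof.* By (8) and the identity $\Pi_u^++\Pi_u^-=I-\Pi_0$, the special blocks of $\overline X$ are
$$\overline X(A_u,B_u)=\tau\theta(2+\theta)(\Pi_u^+-\Pi_u^-)+\tau\theta^2(J-I),\qquad \overline X(A_u,B_v)=\frac{\tau\theta^2}{q}(J-E_{p_a}).$$
By (4) and $q\theta>3$, the first block has zero diagonal and positive off-diagonal entries. Thus on every special block, $\overline X$ is nonnegative and vanishes exactly where $S$ is positive.

By (9), the corresponding blocks of $X^\circ-\Lambda^\circ$ are $w_j(I-\Pi_0)$ and $z_j\Pi_{p_a}$. Their nonconstant parts are canceled by $S/\tau$. Hence $P'$ is constant on these blocks, with values
$$\frac{\tau}{q^2}\big(\theta^2(q^2-1)-w_j\big)\qquad\text{and}\qquad\frac{\tau}{q^2}\big(\theta^2(q-1)-z_j\big).$$
Both values are at least $\tau/q^2$.

Now consider a block that is not special. The entries of $X^\circ$ and $X^\circ-\Lambda^\circ$ have absolute value at most $4$ if the two fibers belong to the same vertex. They have absolute value at most $4/q$ if the fibers belong to adjacent vertices, and they vanish otherwise. By the choice of $M$, all entries of $\overline X$ and $P'$ in this block are at least $1/(3n)$.

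Since $\rho/\tau\le25q^2$ and $n>25q^4$, we have
$$y_i\le\rho/n<\min\{1/(3n),\ \tau/q^2\}.$$
Thus $P$ is positive. The vector $y$ is constant on fibers, so $P$ is also constant on special blocks. From $X^\circ e=\Lambda^\circ e=0$ we get $\overline Xe=Pe=e$.

The matrix $M$ vanishes on $\mathcal H_0^\perp$. In the basis of fiber indicators, it acts on $\mathcal H_0$ as a stochastic matrix whose diagonal entries exceed $1/2$, by (10). Gershgorin's theorem shows that $M$ is positive definite on $\mathcal H_0$.

It follows that $\overline X\succeq0$ and $\ker\overline X=\operatorname{range}\Lambda^\circ$. The matrix $Z$ is the identity on the range of $\overline X$. Its eigenvalues on $\ker\overline X$ lie in $(-1,1)$, because $\tau\|\Lambda^\circ\|_2<2\rho$. Hence $Z\in\partial\|\overline X\|_*$, and (2) holds with strict complementarity. $\square$

**Proposition 4.2.** *Constraint nondegeneracy holds at $\overline X$ for both choices of $\mathcal C$.*

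*Proof.* Let $H$ be as in (3). Since $\mathcal H_0\subseteq\operatorname{range}\overline X$, every block of $H$ has zero row sums. The matrix $S'$ vanishes on the diagonal blocks, so $y'=0$. The blocks $H(A_u,B_u)$ and $H(B_u,A_u)$ are then diagonal matrices with zero row sums, so they vanish.

Let $R_u$ be the coordinate projector onto $A_u\cup B_u$. We have shown that $R_uHR_v=0$ unless $u$ and $v$ are adjacent.

The projector $Q_a$ onto $\mathcal H_a$ commutes with $\overline X$ and with every $R_u$. The space $\ker\overline X\cap\mathcal H_a$ is the tensor product of $\operatorname{range}\Pi_{p_a}$ with the span of $(g_+;g_+)$ and $(g_-;-g_-)$. All coordinates of $g_\pm$ are nonzero, so $R_u$ is injective on this space for either endpoint $u$ of $a$.

Given edges $a$ and $a'$, possibly equal, let $u$ and $v$ be their endpoints in even layers. These vertices are not adjacent, so $R_uQ_aHQ_{a'}R_v=0$. Injectivity on both sides gives $Q_aHQ_{a'}=0$. The row and column spaces of $H$ lie in $\ker\overline X\subseteq\bigoplus_a\mathcal H_a$. Hence $H=0$ and $S'=0$. $\square$

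**Remark 4.1.** Condition (3) also holds at all feasible points near $\overline X$, since a limit of normalized violations would be a violation at $\overline X$. The Slater condition holds at $J/n$. Thus the quadratic convergence theorem of [13] applies to every PPA subproblem whose center is close enough to $\overline X$.

## 5 The lower bound

We show that in one round, knowledge of the matching between $A_u$ and $B_u$ advances by at most $60d^2$ layers.

A *charge* $\xi$ assigns a linear form on $\mathbb F_q^2$ to each vertex of $\Gamma$. A *flow* $c$ assigns an element of $\mathbb F_q$ to each edge. We write $|\xi|$ and $|c|$ for the sizes of their supports. The boundary of $c$ is the charge
$$(\partial c)(u)=\sum_{a\ni u}\pm c_ap_a,$$
with the plus sign when $u$ is the lower endpoint of $a$.

For $K\subseteq V$, let $K[m]$ be the set of vertices within distance $m$ of $K$. A charge is *$K$-trivial* if it equals $\partial c$ outside $K$ for some flow with $|c|\le4d$.

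Part (a) of the next lemma is the boundary expansion argument familiar from proof complexity; compare [5, 12].

**Lemma 5.1.** *Let $c$ be a flow with $|c|\le12d$.*

*(a) We have $|c|\le2|\partial c|$. If $c\ne0$, then $|\partial c|\ge2$.*

*(b) Suppose that $|\xi|\le2d$ and $\xi=\partial c$ outside $K$. Then there is a flow $c'$ with $|c'|\le4d$ such that $\operatorname{supp}\partial c'\subseteq\operatorname{supp}\xi$ and $\xi=\partial c'$ outside $K[12d]$. In particular, $\xi$ is $K[12d]$-trivial. If $\xi$ also vanishes on $K[12d]\setminus K$, then $\xi$ is $K$-trivial.*

*Proof.* (a) The support of $c$ is a forest. The labels at a vertex are pairwise linearly independent, so $\partial c$ is nonzero at every vertex of degree one or two in this forest. A nonempty forest without isolated vertices has at least two leaves, more leaves than vertices of degree at least three, and fewer edges than vertices. Both assertions follow.

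(b) Obtain $c'$ by deleting the connected components of $\operatorname{supp}c$ that meet $K$. The deleted components lie in $K[12d]$, so $\partial c'=\xi$ outside $K[12d]$. Moreover, $\partial c'$ equals $\xi$ on the remaining components and vanishes elsewhere. This proves the inclusion of supports, and (a) gives $|c'|\le4d$. If $\xi$ vanishes on $K[12d]\setminus K$, then so does $\partial c'$, which proves the last assertion. $\square$

A round contains products of unbounded length, and the next lemma controls them all. Its induction resembles the reachability bounds for the East model [7].

**Lemma 5.2.** *Let $\eta_0=0,\eta_1,\dots,\eta_m$ be charges with $|\eta_i-\eta_j|\le2d$ for all $i,j$. Suppose that each $\eta_i$ has at most $s$ support vertices outside $K$, and that each $\eta_i-\eta_{i-1}$ is $K$-trivial. Then $\eta_m$ is $K[24ds]$-trivial.*

*Proof.* We use induction on $s$, for all $K$ at once. For $s=0$, take the zero flow.

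Let $s\ge1$ and $K'=K[12d]$. Call an index $i$ *full* if $\eta_i$ has $s$ support vertices outside $K'$. In that case $\eta_i$ vanishes on $K'\setminus K$. The index $0$ is not full.

If $i,i+1,\dots,j$ are all full, then $\eta_j-\eta_i$ is $K$-trivial. This follows by induction on $j$: the difference is the sum of the two $K$-trivial charges $\eta_{j-1}-\eta_i$ and $\eta_j-\eta_{j-1}$, and it vanishes on $K'\setminus K$, so Lemma 5.1(b) applies.

Let $0=i_0<\dots<i_t$ be the indices that are not full. Each $\eta_{i_l}-\eta_{i_{l-1}}$ is a sum of at most three $K$-trivial charges, namely the step into a run of full indices, the change along the run, and the step out of it. By Lemma 5.1(b), this difference is $K'$-trivial.

Each $\eta_{i_l}$ has at most $s-1$ support vertices outside $K'$. The induction hypothesis therefore shows that $\eta_{i_t}$ is $K''$-trivial, where $K''=K[24ds-12d]$. Finally, $\eta_m-\eta_{i_t}$ is a sum of at most two $K$-trivial charges. Hence $\eta_m=\partial c$ outside $K''$ with $|c|\le12d$, and one more use of Lemma 5.1(b) completes the proof. $\square$

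For $U\subseteq V$ with $|U|\le2d$, define
$$\mathcal W_K(U)=\{\partial c+\kappa\ :\ |c|\le4d,\ \operatorname{supp}\partial c\subseteq U,\ \operatorname{supp}\kappa\subseteq U\cap K\}.$$
This is a linear space over $\mathbb F_q$. Indeed, the sum of two such flows has at most $8d$ edges and boundary supported in $U$, so it has at most $4d$ edges by Lemma 5.1(a). The space increases with both $K$ and $U$.

A *box* is a product $F_1\times\dots\times F_{2d}$ of fibers. Let $U$ be the set of vertices $u$ such that $B_u$ is one of its factors. A vector $t\in(\mathbb F_q^2)^U$ acts on the box by adding $t_u$ to every coordinate that lies in $B_u$. Put $\langle\xi,t\rangle=\sum_{u\in U}\xi(u)(t_u)$.

**Definition 5.1.** *A tensor is $K$-invariant if, on every box, it is invariant under all $t$ such that $\langle\xi,t\rangle=0$ for every $\xi\in\mathcal W_K(U)$.*

We also need the Fourier form of this definition. On each fiber $A_u$ or $B_u$, take the vectors
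$$x\mapsto q^{-1}\exp(2\pi\mathrm i\,\alpha(x)/q),$$
where $\alpha$ ranges over all linear forms. Together with the indicators of the one-state fibers, they form an orthonormal basis of $\mathbb C^\Omega$. Give such a vector on $B_u$ the charge that equals $\alpha$ at $u$ and zero elsewhere. Give all other basis vectors charge zero, and let charges add under tensor products.

Translation by $t$ multiplies a product of charge $\xi$ by $\exp(2\pi\mathrm i\langle\xi,t\rangle/q)$. Hence a tensor is $K$-invariant exactly when, on each box, its Fourier expansion contains only charges in $\mathcal W_K(U)$.

**Proposition 5.1.** *Let $\mathcal M$ be a set of $K$-invariant tensors.*

*(a) Every member of $\operatorname{Ent}(\mathcal M)$ is $K$-invariant.*

*(b) Every member of $\operatorname{Alg}(\mathcal M)$ is $K[60d^2]$-invariant.*

*(c) The matrices $P$ and $P'$ in (11) are $K_0$-invariant.*

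*Proof.* (a) The matrices $I$ and $J$ are invariant, and linear combinations and Hadamard products preserve invariance. A substitution maps a box with vertex set $U$ into one with vertex set $U'\subseteq U$. Since $\mathcal W_K(U')\subseteq\mathcal W_K(U)$, a permitted translation of the first box restricts to a permitted translation of the second. Thus substitutions preserve invariance too.

(b) Let $T_1,\dots,T_m\in\mathcal M$. Write these matrices in the basis of $d$-fold tensor products $\Phi$ of Fourier vectors, and let $\xi(\Phi)$ be the charge of $\Phi$. Then $|\xi(\Phi)|\le d$, and the matrix entry at $(\Phi,\Phi')$ is a Fourier coefficient of charge $\xi(\Phi)-\xi(\Phi')$.

Suppose that the entry of $T_1\cdots T_m$ at $(\Phi_0,\Phi_m)$ is nonzero. Then there are $\Phi_1,\dots,\Phi_{m-1}$ such that each $T_i$ has a nonzero entry at $(\Phi_{i-1},\Phi_i)$. The charges $\eta_i=\xi(\Phi_0)-\xi(\Phi_i)$ satisfy the hypotheses of Lemma 5.2 with $s=2d$. Hence $\eta_m$ is $K[48d^2]$-trivial.

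Let $U$ be the vertex set of the box that carries $(\Phi_0,\Phi_m)$. Then $\operatorname{supp}\eta_m\subseteq U$. By Lemma 5.1(b), we can write $\eta_m=\partial c'+\kappa$ with
$$|c'|\le4d,\qquad\operatorname{supp}\partial c'\subseteq U,\qquad\operatorname{supp}\kappa\subseteq U\cap K[48d^2+12d].$$
Thus $\eta_m\in\mathcal W_{K[60d^2]}(U)$, as required.

(c) Only nonconstant blocks that involve some $B_u$ need to be checked. By the construction and Proposition 4.1, there are three kinds.

- A block $(B_u,B_u)$ is a function of $x-x'$, so its only charge is zero.
- A block $(B_u,B_v)$ on an edge $a=uv$ is a function of $p_a(x)-p_a(x')$. Its charges are boundaries of flows supported on $a$.
- A block $(A_u,B_u)$ or $(B_u,A_u)$ is nonconstant only for $u\in K_0$, and its charges are supported at $u$.

In every case the charges lie in $\mathcal W_{K_0}(U)$. $\square$

**Theorem 5.1.** *For every $d\ge1$ there are constants $c_d,C_d>0$ such that the following holds for all $k\ge1$ and $n\ge C_dk^{24d+5}$.*

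*(i) Let $\mathcal C=\Delta$ and $0<\rho\le1/4$. There is a transition matrix $P$ with positive entries such that every $n\times n$ matrix $X$ computable in $k$ rounds of order $d$ satisfies*
$$\|X-\overline X\|\ \ge\ c_d\min\{\rho,k^{-4}\}\,\frac{\sqrt n}{k}.$$

*(ii) Let $\mathcal C=\mathbb R^{n\times n}_+$ and $\rho>0$. There is a data matrix with positive entries such that every $n\times n$ matrix $X$ computable from it in $k$ rounds of order $d$ satisfies*
$$\|X-\overline X\|\ \ge\ c_d\,\frac{\rho\sqrt n}{k}.$$

*In both cases, constraint nondegeneracy and strict complementarity hold at $\overline X$.*

*Proof.* We have $N=O_d(k)$ and $q=O_d(k^2)$, so (5) holds for a suitable $C_d$. Take the example of section 4. By Proposition 5.1, every member of $\mathcal E_k(P)$ or $\mathcal E_k(P')$ is $K$-invariant, where $K=K_0[60d^2k]$.

The set $K$ meets at most $2(60d^2k+1)\le(N+1)/2$ layers, and all layers have the same size. By (6), at least $n/(8q^2)$ vertices lie outside $K$.

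For such a vertex $u$, Lemma 5.1(a) gives $\mathcal W_K(\{u\})=\{0\}$. Each row of $X(A_u,B_u)$ is therefore constant. By (8),
$$(\overline X-X)(A_u,B_u)\,(I-\Pi_0)=2\tau\theta\,(\Pi_u^+-r\Pi_u^-).$$
The right-hand side has squared norm at least $4\tau^2\theta^2(q^2-1)$. Summing over $u\notin K$, we obtain
$$\|X-\overline X\|\ \ge\ \tfrac12\,\tau\theta\sqrt n .\tag{12}$$
Since $\theta=1/(12500d^2k)$ and $\tau\ge\min\{\rho/2,\theta^4/6400\}$, this proves (i).

For (ii), carry out the construction with the parameter $\rho_0=1/(50q^2)$, so that $\tau=\rho_0/2$. When $\mathcal C$ is a cone, scaling the data and the parameter by a common factor scales the solution by that factor. Also, $\mathcal E_k$ is unchanged when the data are scaled. For the data $(\rho/\rho_0)P'$, inequality (12) thus gives an error of at least $\rho\theta\sqrt n/4$.

The last assertion follows from Propositions 4.1 and 4.2. $\square$

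By Proposition 3.2, bound (ii) is sharp up to a factor depending only on $d$. The same is true of (i) when $\rho\le k^{-4}$.

**Corollary 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\rho\le1/4$, $t\ge1$ and $n\ge Ct^{53}$. Then there is a nondegenerate, strictly complementary instance of (1), with $\mathcal C=\Delta$ and $P\in\Delta$, on which every run covered by Proposition 3.1 satisfies*
$$\|X-\overline X\|\ \ge\ c\min\{\rho,t^{-4}\}\frac{\sqrt n}{t}\ >\ \rho$$
*for each primal iterate $X$ produced in its first $t$ steps. Here ADMM steps, Newton steps and outer updates are counted, and the work inside the linear solves is not.*

*Proof.* Apply Theorem 5.1(i) with $d=2$ and $k=3t$. The middle expression is at least $c\rho\sqrt n/t^5$, which exceeds $\rho$ if $C>c^{-2}$. $\square$

By Remark 3.1, the same statement holds, with other constants, for the interior-point methods described there.

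## 6 Conclusion

The local quadratic convergence proved in [13] cannot be extended to a global polylogarithmic bound on the number of steps, even for nondegenerate and strictly complementary transition matrix problems. This remains true under every modification whose steps take a bounded number of rounds of fixed order. When $n$ is polynomially large in $k$, the optimal worst-case error after $k$ such rounds is $\Theta(\rho\sqrt n/k)$. We proved this for every $\rho$ under nonnegativity constraints alone, and for $\rho\le\min\{1/4,k^{-4}\}$ when the row sums are also fixed.

The examples are very large and highly symmetric, and the analysis assumes exact arithmetic, so the result is consistent with the good performance reported in [13]. For transition matrices with fixed $\rho$, our bounds leave the exponent of $1/k$ between $1$ and $5$. We have not optimized the exponent $1/53$, and methods that use random matrices or the labels of the states are not covered.
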